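\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\capa}{cap}

\title{The Memory Cost of Standardisation in\\ Sequential Hermite Series Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hermite series estimators of densities and quantiles are usually applied to standardised observations. On a data stream, the mean and standard deviation of the sample are known only after the observations have been discarded. We determine how much memory is needed to recover the correctly standardised estimator in one pass. For a fixed number of terms and accuracy $\eps$, deterministic algorithms need $\Theta(\eps^{-1/3}\log n)$ bits on $n$ polynomially bounded integers, provided $\eps\ge n^{-\beta}$ for some $\beta<1$. The same holds for a single coefficient, for the Gauss-Hermite median and for the standardised average of any non-zero Schwartz function. When the number of terms $N$ grows, the cost of $L_2$ accuracy $\eps$ is $\min\{N^{1/2}\eps^{-2/5},\,N^{7/12}\eps^{-1/3}\}$ up to logarithmic factors, even if randomisation is allowed. Our algorithm has mergeable and exponentially weighted versions. For exchangeable observations, polylogarithmic memory suffices at any fixed number of terms and confidence level.
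\end{abstract}

\section{Introduction}

A Hermite series estimator compresses a sample into $N+1$ averages. Stephanou, Varughese and Macdonald \cite{SVM} used this to estimate the whole quantile function of a data stream in constant memory, and the method was developed further in \cite{SV,hermiter}. The first few Hermite functions $h_k$ only describe data whose location is near zero and whose scale is near one, so the observations are standardised. Appendix A of \cite{SVM} considers, up to normalisation, the coefficients
\begin{equation}\label{target}
\hat a_k=\frac1n\sum_{i=1}^n h_k\!\left(\frac{x_i-\mu_n}{\sigma_n}\right),\qquad k=0,\dots,N,
\end{equation}
where $\mu_n$ and $\sigma_n$ are the sample mean and standard deviation.

These coefficients are easy to compute in two passes. They are not running averages however, since a new observation changes every term. The sequential algorithm of \cite{SVM} standardises $x_i$ with the estimates available at time $i$ instead, and the result can be quite different. If $x_i=i$, for example, then $(x_i-\mu_i)/\sigma_i\to\sqrt3$. The sequential coefficients tend to those of a point mass, while (\ref{target}) tends to those of a uniform distribution. A related difficulty arises in distributed computation, where standardised estimators are merged only approximately \cite[section 7]{hermiter}. We therefore ask: \emph{how much memory is needed to compute (\ref{target}) to accuracy $\eps$ in one pass?} We are not aware of earlier work on this question.

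Upper bounds can be extracted from general purpose summaries. Take $N$ fixed. A quantile summary with rank error $\eps n$ \cite{GK,qdigest,KLL,GSW} determines (\ref{target}) to within $O(\eps)$, by integration by parts. The best deterministic summary stores $O(\eps^{-1})$ numbers \cite{GSW}, which is optimal for ranks \cite{Wang}. Andoni et al.\ \cite{ABLMW} showed that $O(\eps^{-1/2})$ numbers suffice for sums of hinge functions of bounded univariate data. Li, Lin and Woodruff \cite{LLW} approximate $t\mapsto\sum_i|x_i-t|$ to relative error $\eps$ with $\eps^{-1/2}$ numbers, up to logarithmic factors. As $h_k(u)=\frac12\int|u-t|h_k''(t)\,dt$, their sketch also solves our problem, and this is the best bound that we can deduce from the literature. Memory bounds for one-pass nonparametric estimation \cite{QL} and for Gaussian kernel statistics with a given bandwidth \cite{Zhang} concern different targets.

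We show that the correct exponent is $1/3$, and we obtain the deterministic bit complexity up to a constant factor (theorem \ref{thmFixed}). For instance, keeping the computational error at the sampling scale $n^{-1/2}$ takes $\Theta(n^{1/6}\log n)$ bits. The exponent has a simple explanation. The first $n/R^2$ observations can be spread over $R$ final standard deviations, and the later observations can place the final mean anywhere in that range. Each of the $R$ unit intervals holds a fraction $R^{-3}$ of the sample, so each must be remembered when $R\approx\eps^{-1/3}$. We also find the joint dependence on $N$ and $\eps$ up to logarithmic factors (theorems \ref{thmUpper} and \ref{thmGrowing}). It is
\begin{equation}\label{Kstar}
K^*(N,\eps)=\min\left\{(N+1)^{1/2}\eps^{-2/5},\ (N+1)^{7/12}\eps^{-1/3}\right\},
\end{equation}
with a change of regime at $\eps=(N+1)^{-5/4}$.

Our algorithm takes its dyadic tree from the q-digest \cite{qdigest}. Like the fast Gauss transform \cite{GS} and the sketches of \cite{ABLMW,LLW}, it represents groups of nearby points by their moments. The new ingredient is a capacity rule, based on the running sum of squares, which remains valid however the mean and standard deviation subsequently move. The lower bounds encode information at separated locations, as in \cite{ABLMW,LLW}, and the factor $\log n$ comes from a theorem of Wang \cite{Wang}.

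Section \ref{secBackground} collects definitions and inequalities. The algorithm is given in section \ref{secAlgorithm} and analysed in section \ref{secQuality}. Section \ref{secLower} contains the lower bounds. Merging, exponential weights and exchangeable data are treated in section \ref{secOther}, and section \ref{secConclusion} concludes. A result on the resolution of Hermite series is proved in appendix \ref{appResolution}.

\section{Background}\label{secBackground}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless we say otherwise. We put
$$\omega=\sqrt{N+1},\qquad g(u)=1+u^2/\omega^2,\qquad \eta(K)=\omega^{5/2}K^{-3}\min\{K^{1/2},\omega\}.$$
Note that $\eta(K^*)=\eps$ and that $K^{5/2}\eta(K)$ is non-increasing.

\subsection{Hermite Functions}

The functions $h_k(u)=(2^kk!\sqrt\pi)^{-1/2}e^{-u^2/2}H_k(u)$ form an orthonormal basis of $L_2$. Write $\bh=(h_0,\dots,h_N)$ and let $V_N$ be the span of its components. With $\mathcal H=-d^2/du^2+u^2$ we have $\mathcal Hh_k=(2k+1)h_k$ and \cite{Szego}
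$$uh_k=\sqrt{\tfrac k2}\,h_{k-1}+\sqrt{\tfrac{k+1}2}\,h_{k+1},\qquad h_k'=\sqrt{\tfrac k2}\,h_{k-1}-\sqrt{\tfrac{k+1}2}\,h_{k+1}.$$
Iterating these relations gives, for every Schwartz function $f$ and integers $a,b\ge0$,
\begin{equation}\label{ladder}
\|u^af^{(b)}\|_2\le C_{a,b}\|\mathcal H^{(a+b)/2}f\|_2.
\end{equation}
In particular, if $\phi\in V_N$ and $\|\phi\|_2=1$ then
\begin{equation}\label{bernstein}
\|(u/\omega)^a\phi^{(b)}\|_2\le C_{a,b}\,\omega^b,\qquad \|\phi\|_\infty\le C\omega^{1/2},\qquad \|\phi'\|_\infty\le C\omega^{3/2},
\end{equation}
where the last two bounds use $\|f\|_\infty^2\le\|f\|_2\|f'\|_2$. We need two further elementary inequalities. For an interval $J$ and a measurable set $E$,
\begin{align}
\sup_J|f|&\le\int_J\left(|J|^{-1}|f|+|f'|\right),\label{supbound}\\
\int_E|f|&\le\min\{|E|,\pi\omega\}^{1/2}\,\|g^{1/2}f\|_2.\label{setbound}
\end{align}
The second is the Cauchy-Schwarz inequality, since $g\ge1$ and $\int 1/g=\pi\omega$.

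\subsection{The Standardised Estimator}

Let $\mu_n=n^{-1}\sum_{i\le n}x_i$, $S_n=\sum_{i\le n}(x_i-\mu_n)^2$ and $\sigma_n^2=S_n/n$. No output is required when $\sigma_n=0$. Otherwise put
$$u_i=\frac{x_i-\mu_n}{\sigma_n},\qquad A\phi=\frac1n\sum_{i=1}^n\phi(u_i),$$
so that (\ref{target}) reads $\hat\ba=A\bh$. In standardised units, the density and distribution function estimators of \cite{SVM} are $\hat f_N=\sum_{k\le N}\hat a_kh_k$ and $\hat F_N(q)=\int_{-\infty}^q\hat f_N$. Quantiles are obtained by solving $\hat F_N(q)=p$. We measure errors in $\hat\ba$ by the Euclidean norm $\|\cdot\|$, which is the $L_2$ error in $\hat f_N$. By (\ref{bernstein}) and (\ref{setbound}), an error $\eps$ in $\hat\ba$ changes $\hat F_N$ by at most $C\omega^{1/2}\eps$, uniformly in $q$.

\subsection{One-Pass Algorithms}

An \emph{integer stream} consists of $n$ integers in $[-n^3,n^3]$. A one-pass algorithm uses $M$ bits if it carries one of at most $2^M$ states from each observation to the next. In the lower bounds, its update rule may depend arbitrarily on $n$ and on the time. A randomised algorithm has free access to random bits and must succeed with probability at least $2/3$ on each stream.

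We use the following result of Wang \cite[theorem 1.4]{Wang}, which holds in this model. Suppose $L\ge2$ and $m\ge3L$. A deterministic one-pass algorithm that reads a word of length $m$ over $\{1,\dots,L\}$, and returns the number of occurrences of every letter to within $m/(3(L-1))$, has at least
\begin{equation}\label{wang}
(cm/L)^{L-1}\quad\text{states.}
\end{equation}

\section{Online Standardisation: The Algorithm}\label{secAlgorithm}

A \emph{cell} is a dyadic interval $[j2^e,(j+1)2^e)$ with $j,e\in\mathbb Z$. Its \emph{parent} is the cell of twice the length that contains it, and cells of equal length form a \emph{level}. The algorithm assigns points to cells that contain them. For each occupied cell $I$ it stores only the sums $\sum y^r$, $r=0,1,2,3$, over the points $y$ assigned to $I$. We write $w(I)$ for the number of these points.

Fix an integer $K\ge1$ and put $T=K^3$. At time $n$, the standardised length, the standardised distance and the capacity of a cell are
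$$\ell(I)=\frac{|I|}{\sigma_n},\qquad d(I)=\frac{\operatorname{dist}(\mu_n,I)}{\sigma_n},\qquad \capa(I)=\frac{n\,g(d(I))}{K^3\,\ell(I)^2}.$$
Although $\ell(I)$ and $d(I)$ can move in either direction, the capacity never decreases as observations arrive. This is seen from the identity
\begin{equation}\label{capacity}
\capa(I)=\frac1{K^3|I|^2}\,\inf_{t\in I}\Big\{(1-\omega^{-2})S_n+\omega^{-2}\sum_{i\le n}(x_i-t)^2\Big\}.
\end{equation}

On the arrival of $x_n$ the algorithm performs the following steps.
\begin{enumerate}
\item Update $n$, $\sum x_i$ and $\sum x_i^2$, and hence $\mu_n$ and $\sigma_n$.
\item If $|x_n-\mu_n|\le T\sigma_n$, put $y_n=x_n$. Otherwise let $y_n$ be any number within $\sigma_n$ of $\mu_n$. For integer data, take the integer nearest to $\mu_n$.
\item Assign $y_n$ to the longest cell containing it that has $\ell\le K^{-3/2}$.
\item While some occupied cell $I$ has a parent $P$ with
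$$\ell(P)\le1+d(P)\quad\text{and}\quad w(I)+w(P)\le\capa(P),$$
add the sums of $I$ to those of $P$ and empty $I$.
\item Delete all cells with $\ell>4T^2$, together with their points.
\end{enumerate}
As long as $\sigma_n=0$, only step 1 is performed. These initial observations are equal. They are inserted by step 3, with $y_i=x_i$, when $\sigma_n$ first becomes positive. Step 4 terminates because a point $y$ can only enter cells of length at most $\sigma_n+|y-\mu_n|$. The cell chosen in step 3 has capacity at least $n$. Thus at all times
\begin{equation}\label{invariant}
w(I)\le\capa(I)\quad\text{for every cell }I.
\end{equation}
Steps 2 and 5 serve only to make the number of cells independent of $n$.

To estimate $A\phi$, express the cells and points in standardised units, with $v_i=(y_i-\mu_n)/\sigma_n$. If $\ell(I)\le1/\omega$, let $\phi_I$ be the cubic Taylor polynomial of $\phi$ at the left endpoint of $I$. Otherwise let $\phi_I=0$. The stored sums determine
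$$\tilde A\phi=\frac1n\sum_I\ \sum_{y_i\text{ assigned to }I}\phi_I(v_i).$$
This is linear in $\phi$. The estimate of $\hat\ba$ is $\tilde\ba=\tilde A\bh$.

\section{Size and Quality of the Summary}\label{secQuality}

The results of this section hold for every sequence of real observations, at every time $n$ with $\sigma_n>0$. We first show that steps 2 and 5 do little harm.

\begin{proposition}\label{propClip}
We have $n^{-1}\sum_i|v_i-u_i|\le4/T$ and $n^{-1}\sum_iv_i^2\le9$. No point $y_i$ with $i\ge n/T^2$ has been deleted.
\end{proposition}

\begin{proof}
Welford's recursion \cite{Welford} gives $(x_i-\mu_i)^2\le S_i-S_{i-1}$. If $y_i\ne x_i$ then $|x_i-\mu_i|>T\sigma_i$, so
$$|y_i-x_i|\le2|x_i-\mu_i|\le\frac{2(S_i-S_{i-1})}{T\sigma_i}\le\frac{4\sqrt n}{T}\left(\sqrt{S_i}-\sqrt{S_{i-1}}\right).$$
Summing proves the first bound. Also $\sum_i(y_i-x_i)^2\le4S_n$, and the triangle inequality in $\ell_2$ gives the second.

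Now let $n/T^2\le i\le j\le n$. Then
\begin{equation}\label{frames}
\sigma_j^2+(\mu_j-\mu_n)^2=\frac1j\sum_{l\le j}(x_l-\mu_n)^2,
\end{equation}
which is at most $T^2\sigma_n^2$. If $y_i$ entered its present cell $I$ at time $j$, it follows that
$$|I|\le\sigma_j+|y_i-\mu_i|+|\mu_i-\mu_j|\le(T+T^2+2T)\sigma_n\le4T^2\sigma_n.$$
So $y_i$ is not deleted at time $n$. The same argument applies at each earlier time.
\end{proof}

\begin{proposition}\label{propSize}
There are at most $CK\log(N+2)$ occupied cells, and at most $56K$ on any one level.
\end{proposition}

\begin{proof}
We count the parents $P$ of the cells occupied at the end of step 4. Write $\ell=\ell(P)$ and $d=d(P)$, and let $w^*(P)$ be the number of points assigned to $P$ or to its two children. Either $\ell>1+d$ or $w^*(P)>\capa(P)$. Hence $P$ belongs to one of three classes.

(i) $w^*(P)>\capa(P)$ and $K^2\ell^2\le(1+d^2)g(d)$. Here $(1+d^2)w^*(P)>n/K$. A point $y_i$ is counted in at most two of the numbers $w^*(P)$, and $d(P)\le|v_i|$ for both. By proposition \ref{propClip},
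$$\sum_P(1+d(P)^2)\,w^*(P)\le2\sum_i(1+v_i^2)\le20n.$$
This class therefore has at most $20K$ members in total.

(ii) $K^2\ell^2>(1+d^2)g(d)$. Here $K\ell>1$ and $d<\min\{K\ell,\sqrt{\omega K\ell}\}$. On a given level, the number of such cells is at most
$$2+2K\min\left\{1,\sqrt{\omega/(K\ell)}\right\}.$$

(iii) $\ell>1+d$. Here $\ell>1$, and there are at most four such cells on a level.

Each parent has two children, so a level has at most $2(22K+6)\le56K$ occupied cells. Parents of cells that survive step 5 have $\ell\le8K^6$, so classes (ii) and (iii) involve only $O(\log2K)$ levels. The minimum in (ii) equals one on $O(\log2\omega)$ of these levels and then decreases geometrically. Summing over levels completes the proof.
\end{proof}

\begin{proposition}\label{propError}
Suppose $\phi$ is a Schwartz function, and write $[f]=\sup\{\int_E|f|:|E|\le56K/\omega\}$. Then
$$|\tilde A\phi-A\phi|\le K^{-3}\Big(2\omega^{-1}[g\phi^{(4)}]+2\omega^3[g\phi]+2\omega^2[(g\phi)']+4\|\phi'\|_\infty+\|\phi\|_\infty\Big).$$
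\end{proposition}

\begin{proof}
By proposition \ref{propClip}, the last two terms account for replacing $u_i$ by $v_i$ and omitting the deleted points. We work in standardised units. By (\ref{invariant}), a cell $I$ of length $\ell$ satisfies
$$w(I)/n\le K^{-3}\ell^{-2}g(u)\quad\text{for all }u\in I.$$

Suppose $\ell\le1/\omega$. Taylor's formula gives $|\phi-\phi_I|\le\ell^3\int_I|\phi^{(4)}|$ on $I$. The error due to $I$ is thus at most $K^{-3}\ell\int_Ig|\phi^{(4)}|$. The occupied cells on this level are disjoint and have total length at most $56K/\omega$, by proposition \ref{propSize}. The level therefore contributes at most $K^{-3}\ell\,[g\phi^{(4)}]$. The values of $\ell$ on these levels sum to at most $2/\omega$.

Suppose $\ell>1/\omega$. The error due to $I$ is at most $K^{-3}\ell^{-2}\sup_I|g\phi|$. Apply (\ref{supbound}) to a subinterval of length $1/\omega$ on which $|g\phi|$ has the same supremum. These subintervals again have total length at most $56K/\omega$, so the level contributes at most $K^{-3}\ell^{-2}(\omega[g\phi]+[(g\phi)'])$. The values of $\ell^{-2}$ on these levels sum to at most $2\omega^2$.
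\end{proof}

\begin{theorem}\label{thmUpper}
The algorithm satisfies $\|\tilde\ba-\hat\ba\|\le C\eta(K)$. For $0<\eps\le1$ it therefore attains accuracy $\eps$, at all times and on every real stream, while storing at most
$$C\,K^*(N,\eps)\log(N+2)$$
numbers. On integer streams, each stored number takes $O(\log(Kn))$ bits.
\end{theorem}

\begin{proof}
By linearity, $\|\tilde\ba-\hat\ba\|$ is the supremum of $|\tilde A\phi-A\phi|$ over $\phi\in V_N$ with $\|\phi\|_2=1$. Put $\theta=\min\{K/\omega,\omega\}^{1/2}$. From (\ref{bernstein}), (\ref{setbound}) and $|g'|\le g$ we obtain
$$[g\phi^{(4)}]\le C\theta\omega^4,\qquad[g\phi]\le C\theta,\qquad[(g\phi)']\le C\theta\omega.$$
Proposition \ref{propError} now bounds the error by $CK^{-3}(\theta\omega^3+\omega^{3/2})\le C\eta(K)$. Take $K=\lceil C_1K^*\rceil$ with $C_1$ large and apply proposition \ref{propSize}.

On an integer stream, all stored sums are integers of size $n^{O(1)}$. A positive $S_j$ is at least $1/2$, so the lengths of occupied cells lie between $cK^{-3/2}n^{-1/2}$ and $Cn^3$. A cell is thus specified by $O(\log(Kn))$ bits.
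\end{proof}

\section{Lower Bounds on Memory}\label{secLower}

\subsection{Steering the Mean and Standard Deviation}

The algorithm answers only one question about a stream. However, the later observations can be chosen to direct this question at any part of the earlier data.

\begin{proposition}\label{propSteer}
Suppose $R\ge1$, $m\ge2$ and $2mR^2\le n$. Suppose $x_1,\dots,x_{m'}$, with $m'\le m$, lie within distance $R$ of a point $t\in[-R,R]$. Then there is a continuation $x_{m'+1},\dots,x_n$ such that $\mu_n=t$, $\sigma_n=1$ and $x_i=t$ for $i>2m$. It depends on the initial segment only through $m'$, $\sum x_i$ and $\sum x_i^2$.

Moreover, the numbers $\lfloor n^2x_i\rfloor$ form an integer stream, and passing to it changes $A\phi$ by at most $2n^{-2}\|\phi'\|_\infty$.
\end{proposition}

\begin{proof}
Let $s_r=\sum_{i\le m'}(x_i-t)^r$. Then $s_2\le n/2$, so $s_1^2\le ms_2\le m(n-s_2)$. Hence there are reals $z_1,\dots,z_m$ with $\sum z_j=-s_1$ and $\sum z_j^2=n-s_2$. Append the numbers $t+z_j$, followed by copies of $t$.

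Every observation satisfies $|x_i|\le R+\sqrt n\le n$, which gives the required range. Equip $\mathbb R^n$ with the root mean square norm. Replacing $x_i$ by $n^{-2}\lfloor n^2x_i\rfloor$ moves the centred data vector, which has norm one, by at most $n^{-2}$. It therefore moves the standardised vector by at most $2n^{-2}$. Multiplication by $n^2$ does not affect standardised values.
\end{proof}

In the proofs below, the algorithm is always given the rounded observations. The resulting change in its target is at most $\eps$, by the hypotheses on $n$ and, when $N$ varies, by (\ref{bernstein}).

\subsection{A Fixed Number of Coefficients}

\begin{theorem}\label{thmFixed}
Fix $0<\beta<1$ and one of the following tasks:
\begin{enumerate}
\item[(a)] return $A\phi$ to within $\eps$, where $\phi$ is a fixed non-zero Schwartz function;
\item[(b)] return $\hat\ba$ to within $\eps$, where $N\ge0$ is fixed;
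\item[(c)] return $q$ with $|\hat F_N(q)-1/2|\le\eps$ whenever $\hat F_N$ takes the value $1/2$, where $N\ge0$ is fixed.
\end{enumerate}
Suppose $n^{-\beta}\le\eps\le\eps_0$. Then the least memory with which a deterministic one-pass algorithm can perform the task on all integer streams of length $n$ is
$$\Theta\big(\eps^{-1/3}\log n\big)\ \text{bits}.$$
The implied constants and $\eps_0>0$ depend only on $\beta$ and on $\phi$ or $N$.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $\phi$ or $N$. For the upper bound in (a), run the algorithm with $\omega=1$. Proposition \ref{propError} bounds its error by $CK^{-3}$, and it uses $O(K\log(Kn))$ bits. Theorem \ref{thmUpper} gives (b). For (c), compute an approximation $\tilde F$ within $\eps/3$ of $\hat F_N$ everywhere, and return any $q$ with $|\tilde F(q)-1/2|\le\eps/2$.

We turn to the lower bound in (a), which implies that in (b). Choose $u_0$ with $\phi(u_0)\ne0$, and then $\Delta\ge1$ so large that
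\begin{equation}\label{dominance}
\sum_{j\in\mathbb Z\setminus\{0\}}|\phi(u_0+j\Delta)|\le\tfrac12|\phi(u_0)|.
\end{equation}
For a small constant $c_1$ put
$$L=\lfloor c_1\eps^{-1/3}\rfloor,\qquad R=L\Delta+|u_0|,\qquad m=\lfloor n/(2R^2)\rfloor.$$
We choose $\eps_0$ after $c_1$, so that $L$ is as large as we need. Since $n\ge1/\eps$, we have
\begin{equation}\label{mL}
m/L\ge cn/L^3\ge cc_1^{-3}\eps n,
\end{equation}
with $c$ independent of $c_1$.

From an $M$-bit algorithm for (a) we construct a counting algorithm. Given a word $l_1,\dots,l_m$ over $\{1,\dots,L\}$, feed in the observations $l_i\Delta$. Also maintain $\sum l_i$ and $\sum l_i^2$, both of which are at most $n$. Let $m_l$ be the number of occurrences of the letter $l$. At the end of the word, for each $j\le L$, run a copy of the algorithm on the continuation of proposition \ref{propSteer} with $t=j\Delta-u_0$. The contribution of the continuation to $nA\phi$ is known and can be subtracted. We obtain
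$$\sum_{l=1}^Lm_l\,\phi\big(u_0+(l-j)\Delta\big),\qquad j=1,\dots,L,$$
each to within $2\eps n$. By (\ref{dominance}) this linear system is diagonally dominant, and its inverse has $\ell_\infty$ operator norm at most $2/|\phi(u_0)|$. So every $m_l$ is recovered to within $C\eps n$. By (\ref{mL}), if $c_1$ is small then $C\eps n\le m/(3L)$ and $m/L\ge3\eps n\ge3n^{1-\beta}$. Now (\ref{wang}) gives
$$2^M(n+1)^2\ge\big(cn^{1-\beta}\big)^{L-1}.$$
For $L$ and $n$ large this yields $M\ge c(1-\beta)L\log n$, as required.

For (c), write $\hat F_N(q)=AG_q$, where $G_q(u)=\sum_{k\le N}h_k(u)\int_{-\infty}^qh_k$. Uniformly in $q$ we have $|G_q(u)|\le C/(1+u^2)$ and $|G_q'|\le C$. Repeat the construction with $u_0=0$ and with $\Delta$ so large that $\sum_{j\ne0}|G_q(j\Delta)|\le1/8$ for all $q$. Before rounding, all but $2m\le n/R^2$ standardised observations are zero. Thus on each stream that we use,
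$$\sup_q|\hat F_N(q)-G_q(0)|\le CR^{-2}+\eps\le1/8.$$
Since $\int h_{2j}=(-1)^j\sqrt{2\pi}\,h_{2j}(0)$ and $h_{2j}(0)^2=\pi^{-1/2}\binom{2j}j4^{-j}$,
$$\lim_{q\to\infty}G_q(0)=\sqrt2\sum_{j\le N/2}(-1)^j\binom{2j}j4^{-j}\ge\frac1{\sqrt2}>\frac58.$$
Here we used that the terms alternate and decrease in size. As $\hat F_N$ is continuous and tends to zero at $-\infty$, it takes the value $1/2$. The $j$th run must therefore return some $q_j$ with $|\hat F_N(q_j)-1/2|\le\eps$. This implies $G_{q_j}(0)\ge1/4$, and it determines $\sum_lm_lG_{q_j}((l-j)\Delta)$ to within $2\eps n$. The resulting system is diagonally dominant with margin $1/8$, and the proof ends as before.
\end{proof}

\subsection{A Growing Number of Coefficients}

\begin{theorem}\label{thmGrowing}
There are absolute constants $c,\eps_0>0$ with the following property. Suppose $N\ge0$, $\eps\le\eps_0$ and $n\ge(N+1)/\eps$. Then every one-pass algorithm, possibly randomised, that returns $\hat\ba$ to within $\eps$ on integer streams of length $n$ uses at least $cK^*(N,\eps)$ bits.
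\end{theorem}

\begin{proof}
Let $L$ be the largest power of two not exceeding $c_1K^*$, where $c_1$ is a small absolute constant. As $K^*\ge\omega\eps^{-1/3}$, we can make $L/\omega$ as large as we wish by then choosing $\eps_0$. Take $\Delta\asymp1/\omega$ and the block length $B$ from proposition \ref{propResolution} in the appendix. Put
$$R=L\Delta\ge1,\qquad r=\lfloor n/(2LR^2)\rfloor,\qquad m=rL.$$
We have $2LR^2\le CL^3/\omega^2\le Cc_1^3\omega^{3/2}/\eps\le n$, so $r\ge cn\omega^2/L^3$.

Let $z_0,\dots,z_{L-1}$ be independent fair bits. Feed an $M$-bit algorithm $r$ copies of $j\Delta$ for every $j$ with $z_j=1$. Record its state together with $\sum z_j$, $\sum jz_j$ and $\sum j^2z_j$. This record takes at most $M+6\log_2(L+1)$ bits.

Divide the indices into consecutive blocks of length $B$. To decode the block that starts at $j_0$, apply proposition \ref{propSteer} with $t=j_0\Delta$ and subtract the contribution of the continuation. With probability at least $2/3$ we obtain
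$$\sum_jz_j\,\bh\big((j-j_0)\Delta\big)$$
to within $2\eps n/r$. Let $z'\in\{0,1\}^L$ be a string for which the corresponding sum is closest to the vector obtained. On the event of success,
$$\Big\|\sum_j(z_j-z_j')\,\bh\big((j-j_0)\Delta\big)\Big\|\le\frac{4\eps n}r\le\frac{C\eps L^3}{\omega^2}.$$
On the other hand, $B\ge c\min\{L,\omega^2\}$ gives
$$\sqrt{\omega B}\ge\frac{c\,\eta(L)L^3}{\omega^2}\ge cc_1^{-5/2}\,\frac{\eps L^3}{\omega^2}.$$
For $c_1$ small, proposition \ref{propResolution} shows that $z'$ and $z$ differ in fewer than $B/9$ positions of the block.

Decoding every block in this way recovers $z$ with an expected proportion of errors at most $1/3+1/9=4/9$. Fano's inequality for each bit, and the concavity of the binary entropy $\mathrm H$, now give
$$M+6\log_2(L+1)\ge\big(1-\mathrm H(4/9)\big)L.$$
Since $L$ is large, $M\ge cL\ge cK^*$.
\end{proof}

\section{Merged, Weighted and Exchangeable Data}\label{secOther}

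\subsection{Merging and Exponential Weights}

For dynamic quantiles, \cite{SVM} gives $x_i$ the weight $\lambda(1-\lambda)^{n-i}$ for $i\ge2$ and gives $x_1$ the weight $(1-\lambda)^{n-1}$. We take $0<\lambda<1$, and define the weighted version of (\ref{target}) by using these weights in the average, in the mean and in the variance.

\begin{theorem}\label{thmMerge}
The bound $\|\tilde\ba-\hat\ba\|\le C\eta(K)$ can be maintained
\begin{enumerate}
\item[(a)] under arbitrary insertions and merges of summaries, with $O(K\log(N+2)+\log n)$ cells;
\item[(b)] for exponential weights, with $O(K\log(N+2)+\log(1/\lambda))$ cells.
\end{enumerate}
\end{theorem}

\begin{proof}
Omit steps 2 and 5, so that $v_i=u_i$. The proofs of propositions \ref{propSize} and \ref{propError} then need only (\ref{invariant}), the completion of step 4 and an upper bound on $\ell$. A cell that holds a proportion at least $\tau$ of the data has $d^2\le1/\tau$, by Chebyshev's inequality. Then (\ref{invariant}) gives $\tau\ell^2\le1+1/\tau$, so $\ell\le2/\tau$. If this holds for all occupied cells, their number is $O(K\log(N+2)+\log(1/\tau))$.

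(a) To merge, add the totals, add the stored sums cell by cell and run step 4. A summary of equal observations is inserted by step 3. By (\ref{capacity}), the capacity for a union of samples is at least the sum of their capacities, so (\ref{invariant}) is preserved. Take $\tau=1/n$.

(b) Replace all sums by weighted sums, and $n$ by the total weight. Multiplying the weights by $1-\lambda$ scales both sides of (\ref{invariant}) equally. After step 4, delete the cells of weight less than $\tau=\lambda K^{-3}$. Every deleted observation has weight less than $\tau$, so together they weigh at most $\tau/\lambda+\tau\le2K^{-3}$. By (\ref{bernstein}), this adds at most $C\eta(K)$ to the error.
\end{proof}

\subsection{Exchangeable Data}

The difficult streams of section \ref{secLower} begin with a volatile period and then become calm. We show that the polynomial cost is due entirely to such behaviour.

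\begin{theorem}\label{thmExchange}
Suppose $N$ is fixed, $R\ge1$ and $\eps\le1/2$. There is a deterministic one-pass algorithm that stores $O(R\log(2nR)\log(1/\eps))$ numbers and returns $\hat\ba$ to within $\eps$ whenever
\begin{equation}\label{calm}
\max_{j\le n}\frac1j\sum_{i\le j}u_i^2\le R^2.
\end{equation}
If the observations are exchangeable, then (\ref{calm}) fails with probability at most $R^{-2}$. No moment assumption is needed.
\end{theorem}

\begin{proof}
Call a cell \emph{fine} if $\ell\le(1+d)/(12R)$. Assign each observation to the longest fine cell containing it, and move the contents of a cell to its parent whenever the parent is fine. For each occupied cell, store the power sums of orders less than $r$.

The parent of an occupied cell has $\ell>1/(12R)$ and $d<12R\ell$, so there are $O(R)$ such parents on a level. A cell entered at time $j$ has length at most $\sigma_j+\sqrt{S_j}\le2\sqrt n\,\sigma_n$. Hence there are $O(R\log(2nR))$ occupied cells.

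Assume (\ref{calm}). By (\ref{frames}), $\sigma_j\le R\sigma_n$ and $|\mu_j-\mu_n|\le R\sigma_n$ for all $j$. An occupied cell was fine at some time. If $v$ is its standardised left endpoint, it follows that
$$\ell\le\frac{2R+|v|}{12R}\le\frac{1+|v|}6.$$
The complex disc with centre $v$ and radius $(1+|v|)/3$ lies in the region $|\operatorname{Im}z|\le(1+|\operatorname{Re}z|)/2$, where each $h_k$ is bounded. By Cauchy's estimates, the first $r$ terms of the Taylor series at $v$ approximate $\bh$ on the cell to within $C_N2^{-r}$. It suffices to take $r=O(\log(1/\eps))$.

Finally, suppose the observations are exchangeable and condition on their unordered values. The averages in (\ref{calm}), read from $j=n$ down to $j=1$, form a non-negative martingale that starts at one. Doob's maximal inequality completes the proof.
\end{proof}

\begin{remark}
The streams in the proof of theorem \ref{thmFixed} satisfy (\ref{calm}) with $R=O(\eps^{-1/3})$. Taking $\eps=n^{-1/2}$ shows that, when memory is counted in bits, the factor $R$ cannot be replaced by a smaller power of $R$.
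\end{remark}

\section{Conclusion}\label{secConclusion}

Hermite coefficients, the mean and the standard deviation can each be updated with a constant number of registers, but their composition cannot. For a fixed number of terms, the standardised estimator costs $\Theta(\eps^{-1/3}\log n)$ bits in the deterministic worst case. This is polynomially less than the cost of the empirical quantiles, and it is already incurred by the Gauss-Hermite median alone.

Two gaps remain. For growing $N$, theorems \ref{thmUpper} and \ref{thmGrowing} differ by a factor $\log(N+2)\log n$. For fixed $N$, we do not know how much of the factor $\log n$ can be removed by randomisation. We have not optimised the update time or the constants, and we have not tested the algorithm numerically.

\appendix

\section{Resolution of a Truncated Hermite Series}\label{appResolution}

The first $N+1$ Hermite functions can distinguish points at spacing of order $1/\omega$ across a window of width of order $\omega$. We need a version of this fact that tolerates unknown points outside the window.

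\begin{proposition}\label{propResolution}
Suppose $N\ge0$ and $L$ is a power of two. There exist $\Delta\in[1/\omega,C/\omega]$ and a divisor $B$ of $L$, with $B\ge c\min\{L,\omega^2\}$, such that the following holds. Let $e_j\in\{-1,0,1\}$, $j\in\mathbb Z$, have at most $L$ non-zero terms, of which at least $B/9$ are among $e_0,\dots,e_{B-1}$. Then
$$\Big\|\sum_je_j\,\bh(j\Delta)\Big\|\ge c\sqrt{\omega B}.$$
\end{proposition}

\begin{proof}
Let $\gamma\in(0,1)$ be an absolute constant, chosen below. Until then, $C$ does not depend on $\gamma$.

Suppose first that $\gamma\omega\ge1$. Put $\Delta=1/(\gamma\omega)$, and let $B$ be the largest power of two not exceeding $\min\{L,\gamma^2\omega^2\}$. Fix a smooth function $\chi$ supported in $(-1/2,1/2)$ with $\chi(0)=1$, and define
$$\psi(u)=\sum_{j=0}^{B-1}e_j\,\chi(u/\Delta-j),\qquad s=\sqrt{B\Delta}.$$
Then $\sum_je_j\psi(j\Delta)\ge B/9$. The summands of $\psi$ have disjoint supports, contained in $|u|\le B\Delta\le\gamma\omega$. Hence $\|\psi\|_2\le Cs$ and $\|\mathcal H\psi\|_2\le C\gamma^2\omega^2s$.

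Let $\phi$ be the orthogonal projection of $\psi$ onto $V_N$ and put $\rho=\psi-\phi$. On the orthogonal complement of $V_N$, all eigenvalues of $\mathcal H$ exceed $\omega^2$. Thus $\|\mathcal H^{i/2}\rho\|_2\le\omega^{i-2}\|\mathcal H\psi\|_2$ for $i=0,1,2$, and (\ref{ladder}) gives
$$\|g^{1/2}\rho\|_2\le C\gamma^2s,\qquad\|g^{1/2}\rho'\|_2\le C\gamma^2\omega s.$$
Apply (\ref{supbound}) on each interval $[j\Delta,(j+1)\Delta]$ with $e_j\ne0$, and then (\ref{setbound}) on the union of these intervals. Since $\min\{L\Delta,\omega\}\le2B\Delta/\gamma$, we find
$$\sum_j|e_j\rho(j\Delta)|\le C\min\{L\Delta,\omega\}^{1/2}\gamma^2\omega s\le C\gamma^{3/2}\omega B\Delta=C\gamma^{1/2}B.$$
Choose $\gamma$ so that this is at most $B/18$. Then $\sum_je_j\phi(j\Delta)\ge B/18$. As $\phi\in V_N$ and $\|\phi\|_2\le Cs$, the Cauchy-Schwarz inequality yields
$$\Big\|\sum_je_j\,\bh(j\Delta)\Big\|\ge\frac{B}{18Cs}\ge c\sqrt{\omega B}.$$

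If $\gamma\omega<1$ then $\omega$ is bounded, and we take $\Delta=2$ and $B=1$. Now $e_0\ne0$, so the first component of the vector has absolute value at least $h_0(0)\big(1-2\sum_{j\ge1}e^{-2j^2}\big)\ge h_0(0)/2$.
\end{proof}

\end{document}
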